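\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\vec}{\mathbf}

\title[A limit theorem for the Neumann series iteration]
{A direct proof of the Zhang--Trogdon limit theorem for the Neumann series iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A$ be a random Hermitian matrix with spectrum in $(-1,1)$. Zhang and
Trogdon found the limit law of an upper bound on the number of Neumann
iterations that solve $(I-A)\vec x=\vec b$, with $\|\vec b\|=1$, to a fixed
tolerance. They assume that the distances from the spectrum to $1$ and to
$-1$, multiplied by $n^\alpha$ and $n^\beta$ respectively, have continuous
limit laws, where $n$ is the dimension and $\alpha\ge\beta>0$. We give a short
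proof of their theorem under the same hypotheses. It estimates one
deterministic function at three points and then applies the definition of
convergence in distribution.
\end{abstract}

\maketitle

\section{Introduction}

The expansion $(I-A)^{-1}=I+A+A^2+\cdots$ takes its name from Carl Neumann's
1877 treatise on potentials \cite{Neu77}. Its partial sums give one of the most
basic solvers for $(I-A)\vec x=\vec b$, namely
$\vec x_k=A\vec x_{k-1}+\vec b$. When $A$ is random, so is the running time of
this solver, and one can ask for its distribution.

Zhang and Trogdon \cite{ZT} answered this question for a natural upper bound
$K_\epsilon$ on the running time. Consider $n\times n$ Hermitian matrices with
spectrum in $(-1,1)$, a unit vector $\vec b$ and a fixed tolerance $\epsilon$.
Suppose that the distances from the spectrum to $1$ and to $-1$, multiplied by
$n^\alpha$ and $n^\beta$ with $\alpha\ge\beta>0$, converge in distribution to
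variables $X$ and $Y$ with continuous laws. Their theorem says that
$K_\epsilon/(n^\alpha\log(n^\alpha/\epsilon))$ then converges in distribution
to $1/X$. It belongs to the study of universality for halting times, which
includes the experiments of \cite{PDM14,DMOT14} and the theorems on eigenvalue
algorithms of \cite{DT17,DT18}.

The only earlier proof we know is the one in \cite{ZT}.\footnote{Our numbering
and description of \cite{ZT} follow the arXiv version.} It uses five lemmas.
Two of them express $K_\epsilon$ as the rounded maximum of two quotients of
logarithms. The other three, two lemmas of Slutsky type and a Taylor estimate
with random argument, give the limits of these quotients. A further argument
decides which quotient attains the maximum.

Here we do not solve for $K_\epsilon$. We fix the number of iterations and ask
where the eigenvalues must lie for that number to suffice. This is a question
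about a deterministic function of one variable, and it is settled by the sign
of an exponent. There is then no random quantity to expand and no random
maximum to resolve, so none of the five lemmas is needed. Trading a first
passage time for an event at a fixed time is a classical device, familiar from
renewal theory \cite[Chapter~XIII]{Fel68}, and we finish with the usual squeeze
of distribution functions. Our starting point, the spectral formula
\eqref{eq:tail} below, is also the starting point of \cite{ZT}.

Section~2 sets up the iteration and the bound $K_\epsilon$. Section~3 contains
the theorem and an example, and Section~4 contains the whole proof.

\section{The algorithm}

\subsection{The Neumann series iteration}
We write $\|\cdot\|$ for the Euclidean norm and for the matrix norm it induces.

\begin{definition}
Let $A$ be a square matrix with $\|A\|<1$. The Neumann series iteration for
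$(I-A)\vec x=\vec b$ is
\begin{align*}
  \vec x_0=\vec 0,\qquad
  \vec x_k=A\vec x_{k-1}+\vec b=\sum_{i=0}^{k-1}A^i\vec b,\quad k\ge1.
\end{align*}
\end{definition}

The series $\sum_{i\ge0}A^i$ converges absolutely, and its product with $I-A$
telescopes to $I$. The error after $k$ steps is therefore
$\vec x-\vec x_k=\sum_{i\ge k}A^i\vec b$.

\subsection{Halting criterion}
We keep the notation of \cite{ZT}.

\begin{definition}
For a tolerance $\epsilon>0$, put
\begin{align*}
  K_\epsilon(A,\vec b)=\min\left\{k:
  \left\|\sum_{i=k}^\infty A^i\right\|\|\vec b\|<\epsilon\right\}.
\end{align*}
\end{definition}

By the formula for the error, $\|\vec x-\vec x_k\|<\epsilon$ when
$k=K_\epsilon(A,\vec b)$. Thus $K_\epsilon(A,\vec b)$ is an upper bound for the
first step at which the error is below $\epsilon$.

\section{Results}

\subsection{Main theorem}

\begin{definition}
For a real random variable $Z$, let $F_Z(t)=\mathbb P(Z\le t)$. We say that
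$Z_n\to Z$ in distribution if $F_{Z_n}(t)\to F_Z(t)$ at each continuity point
$t$ of $F_Z$.
\end{definition}

\begin{theorem}[{Zhang and Trogdon \cite[Theorem~3.1]{ZT}}]\label{t:main}
For each $n\ge1$, let $M_n$ be a random real symmetric or complex Hermitian
$n\times n$ matrix whose eigenvalues satisfy
$-1<\lambda_1\le\cdots\le\lambda_n<1$. Let $\alpha\ge\beta>0$, and assume that
\begin{align*}
  X_n:=n^\alpha(1-\lambda_n)\to X,\qquad Y_n:=n^\beta(1+\lambda_1)\to Y
\end{align*}
in distribution, where $X$ and $Y$ take values in $[0,\infty)$ and have
continuous distribution functions. Then, for unit vectors $\vec b$ and fixed
$0<\epsilon<1/2$,
\begin{align*}
  \frac{K_\epsilon(M_n,\vec b)}{\alpha\log(n/\epsilon^{1/\alpha})\,n^\alpha}
  \to\frac1X\quad\text{in distribution as }n\to\infty.
\end{align*}
\end{theorem}

\begin{remark}
Continuity forces $F_X(0)=F_Y(0)=0$, so $1/X$ is almost surely finite and
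positive. Nothing is assumed about the joint law of $X_n$ and $Y_n$.
\end{remark}

\subsection{An example}
Following \cite[Section~3.2.1]{ZT}, let the unordered eigenvalues of $M_n$ be
independent and uniform on $(-1,1)$, and take $\alpha=\beta=1$. For $u\ge0$ and
$2n\ge u$,
\begin{align*}
  \mathbb P(X_n>u)=\mathbb P(Y_n>u)=\left(1-\frac u{2n}\right)^n\to e^{-u/2}.
\end{align*}
In this case Theorem~\ref{t:main} reads
\begin{align*}
  \mathbb P\big(K_\epsilon(M_n,\vec b)\le t\,n\log(n/\epsilon)\big)
  \to e^{-1/(2t)},\qquad t>0.
\end{align*}
Simulations for this model and for the Jacobi unitary ensemble can be found in
\cite[Section~3.2]{ZT}.

\section{The proof of Theorem~\ref{t:main}}

\begin{proof}
Write $K=K_\epsilon(M_n,\vec b)$ and $N=n^\alpha$, so that the denominator in
the theorem is $c_n=N\log(N/\epsilon)$. Fix $0<\delta<s$, and set
\begin{align*}
  m=\lfloor c_n/s\rfloor,\qquad f(x)=\frac{|x|^m}{1-x},\quad -1<x<1.
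\end{align*}
Diagonalizing $M_n$ by a unitary matrix and summing the geometric series gives
\begin{equation}\label{eq:tail}
  \left\|\sum_{i=k}^\infty M_n^i\right\|
  =\max_j\frac{|\lambda_j|^k}{1-\lambda_j}.
\end{equation}
This is nonincreasing in $k$, and $K$ is an integer, so
\begin{equation}\label{eq:event}
  K\le c_n/s\quad\Longleftrightarrow\quad
  f(\lambda_j)<\epsilon\ \text{ for all }j.
\end{equation}

For fixed $u>0$ we have $\log(1-u/N)\sim-u/N$ as $n\to\infty$. Since
$m\sim(N\log N)/s$, it follows that
\begin{equation}\label{eq:exponents}
  f\left(-1+\frac uN\right)=N^{-u/s+o(1)},\qquad
  f\left(1-\frac uN\right)=N^{1-u/s+o(1)};
\end{equation}
indeed, both numerators equal $(1-u/N)^m=N^{-u/s+o(1)}$, and the denominators
are $2-u/N$ and $u/N$. Now $f(x)\le|x|^m$ on $(-1,0]$, and $f$ is increasing on
$[0,1)$. Taking $u=\delta$, $s+\delta$ and $s-\delta$ in turn, we find that for
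all large $n$,
\begin{align*}
  f&\le N^{-\delta/s+o(1)}<\epsilon
     &&\text{on }\big[-1+\delta/N,\ 0\big],\\
  f&\le N^{-\delta/s+o(1)}<\epsilon
     &&\text{on }\big[0,\ 1-(s+\delta)/N\big],\\
  f&\ge N^{\delta/s+o(1)}>\epsilon
     &&\text{on }\big[1-(s-\delta)/N,\ 1\big).
\end{align*}
These bounds are deterministic. Because $\alpha\ge\beta$, the inequality
$Y_n>\delta$ implies $\lambda_1>-1+\delta/N$. So by \eqref{eq:event}, for all
large $n$,
\begin{equation}\label{eq:squeeze}
  \{X_n>s+\delta,\ Y_n>\delta\}\ \subseteq\ \{K\le c_n/s\}\ \subseteq\
  \{X_n>s-\delta\}.
\end{equation}

Take probabilities in \eqref{eq:squeeze} and let $n\to\infty$. Every limit
point of the sequence $\mathbb P(K\le c_n/s)$ lies between
\begin{align*}
  1-F_X(s+\delta)-F_Y(\delta)\qquad\text{and}\qquad 1-F_X(s-\delta).
\end{align*}
As $\delta\downarrow0$, both bounds tend to $1-F_X(s)$, since $F_X$ and $F_Y$
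are continuous and $F_Y(0)=0$. Hence, for every $s>0$,
\begin{align*}
  \mathbb P\left(\frac K{c_n}\le\frac1s\right)\to1-F_X(s)
  =\mathbb P\left(\frac1X\le\frac1s\right).
\end{align*}
Thus $F_{K/c_n}(t)\to F_{1/X}(t)$ for all $t>0$. Monotonicity extends this to
$t\le0$, because $F_{1/X}(t)\to0$ as $t\downarrow0$.
\end{proof}

\begin{remark}
The two exponents in \eqref{eq:exponents} explain the form of the limit. At the
left edge the exponent is negative for every $u>0$, which is why $Y$
disappears. At the right edge the pole of $1/(1-x)$ adds $1$ to the exponent,
so it changes sign at $u=s$. This produces the event $\{X>s\}$.
\end{remark}

\end{document}
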